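\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}
\title[The sharp empirical rate in the SRW distance]{A short proof of the sharp convergence rate of empirical measures in the subspace robust Wasserstein distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an elementary proof of Vasan's estimate for the subspace robust 2-Wasserstein distance between a probability measure on a Hilbert space, with a moment of order $q>2$, and its empirical measure. The upper bound comes from one coupling and one variance computation. The argument also removes the factor $\sqrt{\log\log n}$ that separated the known upper and lower bounds.
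\end{abstract}
\keywords{subspace robust Wasserstein distance; empirical measure; Gaussian smoothing}
\subjclass[2020]{60B10, 60B11, 62R20}
\maketitle

\section{Introduction}

\subsection{Background}
How well does a sample represent the distribution from which it was drawn? Take independent random vectors $X_1,\ldots,X_n$ with common law $\mu$ in a real separable Hilbert space $\cH$, and form the empirical measure $\mu_n=\frac1n\sum_{i=1}^n\delta_{X_i}$. A common way to compare $\mu_n$ with $\mu$ is the \textbf{2-Wasserstein distance}
\[
W_2(\mu,\nu):=\inf_{\pi\in\Pi(\mu,\nu)}\left(\int\|x-y\|^2\,d\pi(x,y)\right)^{1/2},
\]
where $\Pi(\mu,\nu)$ is the set of couplings of $\mu$ and $\nu$. In dimension $d$, the error $W_2(\mu,\mu_n)$ can decay as slowly as $n^{-1/d}$ \cite{Dudley,Fournier,Lei}, so no rate holds uniformly over all dimensions.

Paty and Cuturi \cite[Definition 2]{Paty} proposed charging a coupling only for its displacement along the worst subspace of a given dimension. This gives the \textbf{$k$-dimensional subspace robust 2-Wasserstein (SRW) distance}
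\[
S_k(\mu,\nu):=\inf_{\pi\in\Pi(\mu,\nu)}\ \sup_{E\in\cG_k(\cH)}\left(\int\|P_E(x-y)\|^2\,d\pi(x,y)\right)^{1/2}.
\]
Here $\cG_k(\cH)$ is the set of $k$-dimensional subspaces of $\cH$, and $P_E$ is the orthogonal projection onto $E$.

Vasan showed that $S_k$ does have a dimension-free rate. For $q>2$, write $\cP_q$ for the set of Borel probability measures on $\cH$ with $\int\|x\|^q\,d\mu(x)\le1$. By \cite[Theorem 1.1]{Vasan}, if $\dim\cH=\infty$, $k\in\mathbb N$ and $n\ge3$, then
\begin{equation}\label{old}
\begin{split}
c\sqrt{\frac{\min\{k,\log n\}}{\log n}}
&\le\sup_{\mu\in\cP_q}\left(\E S_k^2(\mu,\mu_n)\right)^{1/2}\\
&\le C_q\sqrt{\frac{\min\{k,\log n\}\log\log n}{\log n}},
\end{split}
\end{equation}
with $c>0$ universal and $C_q$ depending only on $q$. The proof of the upper bound there, the only one known to us, projects onto about $\log n/\log\log n$ principal directions of $\mu$. It then relies on two substantial results. The projected measure is handled by Lei's bound for $W_2$ with dimension-free constants \cite[Theorem 3.1]{Lei}. The remainder is handled by an infinite-dimensional extension of a deviation bound for heavy-tailed sample covariance matrices \cite[Theorem 5.48]{Vershynin}.

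\subsection{Contribution}
We prove \eqref{old} without either of these results, and without the factor $\log\log n$. The proof uses no spectral decomposition, no covering or chaining estimate, and no triangle inequality for $S_k$. Its tools are a Gaussian integral and the inequalities of H\"older and Minkowski.

The method has several antecedents. Horowitz and Karandikar \cite{HK} bounded $W_2(\mu,\mu_n)$ by adding Gaussian noise to both measures and coupling the resulting densities. Goldfeld, Greenewald, Niles-Weed and Polyanskiy bounded the smoothed total variation error by a weighted Cauchy--Schwarz inequality \cite[Proposition 2]{GGNP}. They also obtained a dimension-free bound on the smoothed $\chi^2$ error for measures of bounded support \cite[Corollary 1]{GGNP}. Lemma \ref{tv} adapts those computations. That a Gaussian observation locates a vector in every fixed direction, whatever the dimension, underlies the proof by El Alaoui and Montanari \cite{EM} of Eldan's decomposition theorem \cite{Eldan}. In the related problem of covariance loss, a similar factor $\sqrt{\log\log}$ in \cite{BSV} was removed in \cite{JSS}.

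We add two observations. The first is that the cost of Gaussian smoothing in $S_k$ does not depend on the dimension. The second is that unbounded measures need no truncation if the noise at $x$ grows in proportion to $\|x\|$. This device plays the role of the decompositions into annuli in \cite{Fournier,Lei}. Our lower bound is the volume argument of \cite{Vasan}, which goes back to \cite{Dudley}, in a condensed form.

\subsection{Main result}

\begin{theorem}\label{main}
Let $\cH$ be a real separable Hilbert space of infinite dimension. For all $q>2$, $k\in\mathbb N$ and $n\ge3$,
\[
\frac16\sqrt{\frac{\min\{k,\log n\}}{\log n}}
\le\sup_{\mu\in\cP_q}\left(\E S_k^2(\mu,\mu_n)\right)^{1/2}
\le 8\sqrt{\frac{q}{q-2}}\sqrt{\frac{\min\{k,\log n\}}{\log n}}.
\]
The upper bound also holds for $\cH=\mathbb R^d$ and $1\le k\le d$.
\end{theorem}

\begin{remark}
Since $\log\log n\ge\log\log3>0$, Theorem \ref{main} implies \eqref{old} for the whole range of parameters. It also implies the finite-dimensional version \cite[Corollary 1.2]{Vasan}.
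\end{remark}

\subsection{Some definitions and notations}
\begin{itemize}
\item $\mathbb N=\{1,2,\ldots\}$, and $\log$ is the natural logarithm.
\item We fix $q>2$ and put $\theta:=1-2/q\in(0,1)$.
\item $M_q(\nu):=\left(\int\|x\|^q\,d\nu(x)\right)^{1/q}$. Every $\mu\in\cP_q$ has $\int\|x\|^2\,d\mu(x)\le1$, by H\"older's inequality.
\end{itemize}

\subsection{Idea of proof of Theorem \ref{main}}
\begin{itemize}
\item \textbf{Upper bound.} Suppose first that $\mu$ is supported in the unit ball of $\mathbb R^d$, and add Gaussian noise of covariance $\sigma^2I$ to both $\mu$ and $\mu_n$. Along any $k$-dimensional subspace, the noise has mean square $k\sigma^2$. The two noisy vectors can be coupled so that they differ with probability at most about $(e^{1/\sigma^2}/n)^{1/2}$. When they agree, the original vectors differ only by noise. Neither estimate involves $d$, and $\sigma^2=2/\log n$ gives the rate. For a general $\mu$, we multiply the noise at $x$ by $\lfloor\|x\|\rfloor+1$.
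\item \textbf{Lower bound.} In dimension $d=\lceil\log_2(2n)\rceil$, at least half of the unit ball is at distance more than $1/2$ from any $n$ given points. For $k\le d$, some $k$ coordinates carry at least a fraction $k/d$ of the resulting transport cost.
\end{itemize}

\subsection{Organization of this paper}
\begin{itemize}
\item Section \ref{prelim} contains the coupling and the variance computation.
\item Sections \ref{upper} and \ref{lower} establish the two halves of Theorem \ref{main}.
\item Section \ref{refine}, which is not needed for Theorem \ref{main}, discusses the dependence on $q$ and polynomial spectral decay.
\end{itemize}

\section{Some preliminary results}\label{prelim}

Fix $\sigma>0$ and a nonzero finite-dimensional subspace $F\subset\cH$. Write $P=P_F$, and let $dy$ be Lebesgue measure on $F$. Let $Z$ be a standard Gaussian vector in $F$, and for $j\in\mathbb N$ let $\varphi_j$ be the density of $\sigma jZ$. For $x\in\cH$, $y\in F$ and a probability measure $\nu$ on $\cH$, set
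\[
r(x):=\lfloor\|x\|\rfloor+1,\quad
p_x(y):=\varphi_{r(x)}(y-Px),\quad
p_\nu(y):=\int p_x(y)\,d\nu(x).
\]
Thus $p_x$ is the density of $Px+\sigma r(x)Z$, and $p_\nu$ is a bounded, strictly positive probability density on $F$. The total variation distance between two smoothed measures is
\[
\Delta(\mu,\nu):=\frac12\int_F|p_\mu(y)-p_\nu(y)|\,dy.
\]

\subsection{A coupling bound for the SRW distance}

\begin{lemma}\label{coupling}
Let $v(x):=\|x-Px\|^2+k\sigma^2r(x)^2$. If $\mu,\nu$ are probability measures on $\cH$ with finite $q$-th moments, then
\[
S_k^2(\mu,\nu)\le2\int v\,d\mu+2\int v\,d\nu+\big(M_q(\mu)+M_q(\nu)\big)^2\Delta(\mu,\nu)^\theta.
\]
\end{lemma}

\begin{proof}
Take $Y,Y'$ with densities $p_\mu,p_\nu$ and $\mathbb P(Y\ne Y')\le\Delta(\mu,\nu)$. This is the usual maximal coupling: place the mass $\min\{p_\mu,p_\nu\}\,dy$ on the diagonal, and couple what remains independently. Given $(Y,Y')$, draw $X$ and $X'$ independently from the probability measures
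\[
\frac{p_x(Y)}{p_\mu(Y)}\,d\mu(x)\qquad\text{and}\qquad\frac{p_x(Y')}{p_\nu(Y')}\,d\nu(x).
\]
Then $(X,Y)$ has law $p_x(y)\,d\mu(x)\,dy$, and $(X',Y')$ has law $p_x(y)\,d\nu(x)\,dy$. In particular, $(X,X')$ is a coupling of $\mu$ and $\nu$.

Let $E\in\cG_k(\cH)$ have orthonormal basis $w_1,\ldots,w_k$. Then
\begin{equation}\label{noise}
\E\|P_EZ\|^2=\sum_{i=1}^k\E\langle Z,w_i\rangle^2=\sum_{i=1}^k\|Pw_i\|^2\le k.
\end{equation}
Given $X=x$, the vector $X-Y$ is distributed as $x-Px-\sigma r(x)Z$. Since $Z$ is centred, \eqref{noise} gives $\E\|P_E(X-Y)\|^2\le\int v\,d\mu$. Likewise, $\E\|P_E(X'-Y')\|^2\le\int v\,d\nu$. Considering the cases $Y=Y'$ and $Y\ne Y'$ separately, we have
\begin{align*}
\|P_E(X-X')\|^2\le{}&2\|P_E(X-Y)\|^2+2\|P_E(X'-Y')\|^2\\
&+\|X-X'\|^2\,\mathbf 1_{\{Y\ne Y'\}}.
\end{align*}
By the inequalities of H\"older and Minkowski, the last term has expectation at most $(M_q(\mu)+M_q(\nu))^2\,\mathbb P(Y\ne Y')^\theta$. The coupling does not depend on $E$, so taking expectations and then the supremum over $E$ proves the lemma.
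\end{proof}

\subsection{Bound on the expected total variation distance}

\begin{lemma}\label{tv}
If $\mu\in\cP_q$, then $\E\Delta(\mu,\mu_n)\le\big(2e^{1/\sigma^2}/n\big)^{1/2}$.
\end{lemma}

\begin{proof}
Put $g:=\sum_{j\ge1}j^{-2}\varphi_j$, so that $\int_Fg\le2$. Completing the square shows that, for $a\in F$,
\[
\frac{\varphi_j(y-a)^2}{\varphi_j(y)}=e^{\|a\|^2/(\sigma j)^2}\varphi_j(y-2a).
\]
Take $a=Px$ and $j=r(x)$. Since $\|a\|\le j$ and $g\ge j^{-2}\varphi_j$, we get
\begin{equation}\label{chi}
\int_F\frac{p_x^2}{g}\le r(x)^2e^{1/\sigma^2}.
\end{equation}
For each $y$, the quantity $p_{\mu_n}(y)=\frac1n\sum_{i=1}^np_{X_i}(y)$ is an average of i.i.d.\ variables with mean $p_\mu(y)$. Therefore
\begin{align*}
\big(2\,\E\Delta(\mu,\mu_n)\big)^2
&\le\int_Fg\cdot\int_F\frac{\E(p_{\mu_n}-p_\mu)^2}{g}\\
&\le\frac2n\int_{\cH}\left(\int_F\frac{p_x^2}{g}\right)d\mu(x)
\le\frac{8e^{1/\sigma^2}}{n}.
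\end{align*}
The first step is the Cauchy--Schwarz inequality, and the second bounds a variance by a second moment. The third uses \eqref{chi} and
\begin{equation}\label{r2}
\int r^2\,d\mu\le\int\big(2\|x\|^2+2\big)\,d\mu(x)\le4.
\end{equation}
This proves the lemma.
\end{proof}

\section{Proof of upper bound in Theorem \ref{main}}\label{upper}

In this section $\cH$ may have finite or infinite dimension. The two lemmas give the following estimate, from which we then read off the upper bound.

\begin{proposition}\label{prop}
For $\mu\in\cP_q$, $1\le k\le\dim\cH$ and $n\ge3$,
\[
\E S_k^2(\mu,\mu_n)\le\frac{32k}{\log n}+6n^{-\theta/4}.
\]
\end{proposition}

\subsection{Part I: Proof of Proposition \ref{prop}}
\begin{proof}
Apply Lemma \ref{coupling} to each realization of $\nu=\mu_n$, and take expectations. We have $\E\int v\,d\mu_n=\int v\,d\mu$. Also $\E M_q(\mu_n)^q=M_q(\mu)^q\le1$, so the random variable $M_q(\mu)+M_q(\mu_n)$ has $L^q$ norm at most $2$. H\"older's inequality and \eqref{r2} then give
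\begin{equation}\label{master}
\E S_k^2(\mu,\mu_n)\le4\int\|x-Px\|^2\,d\mu(x)+16k\sigma^2+4\big(\E\Delta(\mu,\mu_n)\big)^\theta.
\end{equation}
Choose $\sigma^2=2/\log n$. By Lemma \ref{tv}, the last term is at most $4(2/\sqrt n)^{\theta/2}\le6n^{-\theta/4}$, whatever $F$ is. Finally, let $F$ increase through the spans of the initial segments of an orthonormal basis of $\cH$. The first term tends to $0$ by dominated convergence.
\end{proof}

\subsection{Part II: Proof of the upper bound}
\begin{proof}
Since $e^{-u}\le1/u$ for $u>0$, Proposition \ref{prop} gives
\[
\E S_k^2(\mu,\mu_n)\le\frac{32k}{\log n}+\frac{24}{\theta\log n}\le\frac{64}{\theta}\cdot\frac{k}{\log n}.
\]
On the other hand, any coupling shows that $S_k^2(\mu,\mu_n)\le2\int\|x\|^2\,d(\mu+\mu_n)(x)$, so $\E S_k^2(\mu,\mu_n)\le4\le64/\theta$. Take the smaller of the two bounds, and recall that $1/\theta=q/(q-2)$.
\end{proof}

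\section{Proof of lower bound in Theorem \ref{main}}\label{lower}

We exhibit one $\mu\in\cP_q$ for which the bound holds for every sample.

\begin{proof}
Let $d=\lceil\log_2(2n)\rceil$, so that $d\le2+\log_2n\le4\log n$. Let $F$ be the span of orthonormal vectors $e_1,\ldots,e_d\in\cH$, and let $\mu\in\cP_q$ be uniform on the unit ball of $F$. Fix a realization of the sample, and let $(X,X')$ be any coupling of $\mu$ and $\mu_n$.

The balls of radius $1/2$ around the sample points have total $\mu$-mass at most $n2^{-d}\le1/2$. Hence $\|X-X'\|\ge1/2$ with probability at least $1/2$, and
\[
\sum_{i=1}^d\E\langle X-X',e_i\rangle^2=\E\|X-X'\|^2\ge\frac18.
\]
The $\min\{k,d\}$ largest terms on the left sum to at least $\min\{k,d\}/(8d)$, and the corresponding vectors $e_i$ lie in some $E\in\cG_k(\cH)$. As the coupling was arbitrary,
\[
S_k^2(\mu,\mu_n)\ge\frac18\min\left\{\frac kd,1\right\}\ge\frac1{32}\cdot\frac{\min\{k,\log n\}}{\log n}.
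\]
Averaging over the sample and using $\sqrt{32}\le6$ finishes the proof of Theorem \ref{main}.
\end{proof}

\section{Further refinements}\label{refine}

\begin{remark}
The factor $\sqrt{q/(q-2)}=\theta^{-1/2}$ in Theorem \ref{main} is optimal up to a universal constant.
\end{remark}

\begin{proof}
Let $n=\lceil e^{1/\theta}\rceil\ge3$. Let $\mu\in\cP_q$ put mass $1/(2n)$ at a point of norm $(2n)^{1/q}$, and the remaining mass at $0$. With probability at least $1/2$ we have $\mu_n=\delta_0$, and then $S_1^2(\mu,\mu_n)=(2n)^{-\theta}$. Since $2n\le4e^{1/\theta}$ and $\theta\log n\ge1$,
\[
\E S_1^2(\mu,\mu_n)\ge\frac1{8e}\ge\frac{1}{8e\,\theta\log n}.\qedhere
\]
\end{proof}

The method also adapts to spectral decay. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the positive trace-class operator $w\mapsto\int\langle x,w\rangle x\,d\mu(x)$, with orthonormal eigenvectors $e_1,e_2,\ldots$.

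\begin{remark}
Let $\alpha>1$ and $b>0$. If $\mu\in\cP_q$ and $\lambda_i\le bi^{-\alpha}$ for all $i$, then for $k\in\mathbb N$ and $n\ge3$,
\[
\E S_k^2(\mu,\mu_n)\le C_{\alpha,q,b}\,\frac{\min\{k,\log n\}}{(\log n)^\alpha}.
\]
This matches the worst-case lower bound in \cite[Remark 5]{Vasan}. The upper bound given there for this quantity has order $k(\log\log n/\log n)^\alpha$.
\end{remark}

\begin{proof}
Put $\beta=\alpha/(\alpha-1)$ and $t=\lceil\log n/(\alpha+2\beta)\rceil$. For $d\ge t$, let $F$ be the span of $e_1,\ldots,e_d$, and set
\[
\sigma^2=bt^{-\alpha},\qquad a_i=\max\{1,(t/i)^\alpha\},\qquad
|x|_*^2=\frac1{\beta t}\sum_{i=1}^d\frac{\langle x,e_i\rangle^2}{a_i\sigma^2}.
\]
Redefine $r(x):=\lfloor|x|_*\rfloor+1$. Since $\sum_i\lambda_i/(a_i\sigma^2)\le\sum_i\min\{1,(t/i)^\alpha\}\le\beta t$, we have $\int|x|_*^2\,d\mu(x)\le1$, so again $\int r^2\,d\mu\le4$. The proof of Lemma \ref{coupling} works for any Borel function $r:\cH\to\mathbb N$, and the left side of \eqref{noise} is also at most $\E\|Z\|^2=d$. Thus \eqref{master} holds with $16\min\{k,d\}\sigma^2$ as its middle term.

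In the proof of Lemma \ref{tv}, take $g=\sum_jj^{-2}\psi_j$, where $\psi_j$ is the centred Gaussian density on $F$ with covariance $\sigma^2j^2\operatorname{diag}(a_1,\ldots,a_d)$. If $f$ and $h$ are the densities of $N(m,s^2)$ and $N(0,as^2)$ with $a\ge1$, then
\[
\int_{\mathbb R}\frac{f^2}{h}=\frac{a}{\sqrt{2a-1}}\exp\left(\frac{m^2}{(2a-1)s^2}\right)\le\sqrt a\,\exp\left(\frac{m^2}{as^2}\right).
\]
Multiplying over the coordinates, with $s=\sigma r(x)$, replaces \eqref{chi} by
\[
\int_F\frac{p_x^2}{g}\le r(x)^2\left(\frac{t^t}{t!}\right)^{\alpha/2}e^{\beta t}\le r(x)^2e^{(\alpha/2+\beta)t}\le C_\alpha\, r(x)^2\sqrt n.
\]
Hence $\E\Delta(\mu,\mu_n)\le(2C_\alpha)^{1/2}n^{-1/4}$, and \eqref{master} becomes
\[
\E S_k^2(\mu,\mu_n)\le4\sum_{i>d}\lambda_i+16b\min\{k,d\}\,t^{-\alpha}+C'_\alpha n^{-\theta/4}.
\]
If $k\le t$, let $d\to\infty$. If $k>t$, take $d=t$ and use $\sum_{i>t}\lambda_i\le bt^{1-\alpha}/(\alpha-1)$. In both cases the first two terms contribute at most $C_{\alpha,b}\min\{k,t\}t^{-\alpha}$. The claim follows because $t/\log n$ lies between two positive constants depending only on $\alpha$, and $n^{-\theta/4}\le C_{\alpha,q}(\log n)^{-\alpha}$.
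\end{proof}

\begin{thebibliography}{99}
\bibitem{BSV} M.~Boedihardjo, T.~Strohmer and R.~Vershynin, Covariance's loss is privacy's gain: computationally efficient, private and accurate synthetic data, arXiv:2107.05824 (2021).
\bibitem{Dudley} R.~M.~Dudley, The speed of mean Glivenko--Cantelli convergence, Annals of Mathematical Statistics 40 (1969), 40--50.
\bibitem{EM} A.~El Alaoui and A.~Montanari, An information-theoretic view of stochastic localization, arXiv:2109.00709 (2021).
\bibitem{Eldan} R.~Eldan, Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation, arXiv:1811.11530 (2018).
\bibitem{Fournier} N.~Fournier and A.~Guillin, On the rate of convergence in Wasserstein distance of the empirical measure, Probability Theory and Related Fields 162 (2015), 707--738.
\bibitem{GGNP} Z.~Goldfeld, K.~Greenewald, J.~Niles-Weed and Y.~Polyanskiy, Convergence of smoothed empirical measures with applications to entropy estimation, arXiv:1905.13576 (2019).
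\bibitem{HK} J.~Horowitz and R.~L.~Karandikar, Mean rates of convergence of empirical measures in the Wasserstein metric, Journal of Computational and Applied Mathematics 55 (1994), 261--273.
\bibitem{JSS} V.~Jain, A.~Sah and M.~Sawhney, Optimal minimization of the covariance loss, arXiv:2205.01773 (2022).
\bibitem{Lei} J.~Lei, Convergence and concentration of empirical measures under Wasserstein distance in unbounded functional spaces, Bernoulli 26 (2020), 767--798.
\bibitem{Paty} F.-P.~Paty and M.~Cuturi, Subspace robust Wasserstein distances, International Conference on Machine Learning (2019), 5072--5081.
\bibitem{Vasan} D.~Vasan, Convergence rate of empirical measures in the subspace robust Wasserstein distance, arXiv:2512.04462 (2025).
\bibitem{Vershynin} R.~Vershynin, Introduction to the non-asymptotic analysis of random matrices, arXiv:1011.3027v7.
\end{thebibliography}
\end{document}
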